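# Approximating the Barrier-State Value Function for One Circular Obstacle Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case computational cost of adding one barrier state to a linear-quadratic regulator. The circular obstacle, the barrier, and the cost weights are those of the example in Satharasi et al. (2026). The plant is a stable, single-input linear system of growing dimension $n$. For rational data written in binary, the optimal cost can be compared with a threshold, up to a given additive error, in polynomial space, while approximating it within a factor $2^n$ is PSPACE-hard. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, digital controllers of polynomial size cannot guarantee a prescribed polynomial approximation factor, even for known plants with polynomially bounded entries. With unknown parameters, a critic built on a fixed basis can require $2^{\Omega(n^{1/12})}$ basis functions to attain a prescribed factor, with no complexity assumption. The lower bounds concern initial states of norm at most $\sqrt n$ from which a linear feedback is safe and stabilizing.

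## 1. Introduction

A controller that keeps a system out of an unsafe region is useful only if it can be computed. Without constraints, a linear plant with a quadratic cost poses no difficulty, since its value function is a quadratic form obtained from a Riccati equation. It is natural to ask how much of this tractability survives the requirement to avoid one round obstacle.

Barrier states (BaS), developed by Almubarak et al. (2025), turn such a requirement into an additional state whose boundedness implies safety. AL-Sunni et al. (2025) combine them with adaptive control. Satharasi et al. (2026) penalize the BaS in a quadratic cost and learn the value function with an actor-critic scheme while identifying unknown parameters. Their guarantee is local, and its quality depends on how well $L$ basis functions approximate the value function. They list the computational burden of the augmentation as a limitation but do not quantify it. One might hope that a better basis or learning law would be efficient, at least for linear plants with one obstacle. Indeed, semidefinite relaxations have been observed to be tight in examples with a single spherical keep-out zone (see the review in Graesdal et al., 2026).

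Existing lower bounds do not settle the matter. The classical results for motion planning encode an instance in many links or obstacles (Reif, 1979; Hopcroft et al., 1984; Canny and Reif, 1987). Ahmadi et al. (2013) prove NP-hardness of collision avoidance for nonlinear polynomial dynamics. Fijalkow et al. (2019) and Dantam and Pouly (2021) treat linear systems, but study exact reachability with constrained inputs. The closest result we know is that of Bell et al. (2010): it is NP-hard to decide whether an undamped, uncontrolled linear flow stays in a half-space forever.

In this paper, we show that one fixed disc makes even very coarse approximation intractable. There are three contributions.

1. For stable single-input plants with binary data, approximating the BaS value function is PSPACE-complete (Theorem 2).
2. For plants with polynomially bounded entries, near-optimal digital control is intractable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, however much offline training is allowed (Theorem 3).
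3. Under parametric uncertainty, critics that are linear in their weights need superpolynomially many basis functions in the worst case (Theorem 4).

The proof uses oscillators to make the one disc test many constraints in rapid succession. Encoding a computation in a planar mechanism follows Hopcroft et al. (1984), and coprime periods were used in hardness proofs for linear systems by Blondel and Portier (2002).

## 2. Problem Formulation

Consider the plant
$$\dot x=Ax+bu,\qquad x(0)=x_0\in\mathbb R^n,\quad u\in\mathbb R,$$
where $A$ is Hurwitz. Write the position as $y=x_1+ix_2$ and let $c=1+2i$. As in the example of Satharasi et al. (2026), the constraint function and the BaS are
$$h(x)=|y-c|^2-\tfrac14,\qquad z(x)=\frac K{h(x)}-\frac K{h(0)},\qquad K=0.01.$$
A locally square-integrable input is *safe* on an interval if $h(x(t))>0$ there. Define
$$J(x_0,u)=\int_0^\infty\big(\|x\|^2+z(x)^2+u^2\big)\,dt,\qquad V^*(x_0)=\inf_uJ(x_0,u),$$
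with $J=\infty$ for inputs that are not safe on $[0,\infty)$. Treating $|y|\le1$ and $|y|\ge1$ separately gives
$$|z(x)|\le|y|\quad\text{whenever }h(x)\ge0.04.\tag{1}$$
All hard initial states will lie in $\Omega_n=\{x: y=0,\ \|x\|\le\sqrt n\}$.

**Remark 1.** The function $V^*$ is the value function of the BaS-augmented system, with identity weights, on the invariant graph $z=z(x)$. Unlike Satharasi et al. (2026), we do not assume that it is differentiable.

**Definition 1.** A *flip instance* consists of a CNF formula, in which no clause contains a variable twice, and a satisfying assignment $\alpha^0$. Its first variable is called the *flag*. The instance is *solvable in $\ell$ steps* if at most $\ell$ single-variable changes lead from $\alpha^0$, through satisfying assignments, to one in which the flag is true.

Using De Morgan's law, write the formula as a circuit of NOT gates and OR gates with two distinct inputs. The *size* $m$ is the number of nodes, variables included. The flag is node $1$ and the output is node $m$. An instance can be padded to any larger size with unused variables.

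Flip instances are hard in two ways.

- **(H1)** It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-variable changes through satisfying assignments (Gopalan et al., 2009). Add a flag $f$, initially false, and a clause $\neg f\vee\lambda$ for each literal $\lambda$ that is true in the target. This shows that solvability is PSPACE-hard. A solvable instance needs at most $2^m$ steps.
- **(H2)** Given a CNF formula, add $\neg f$ to every clause and start with all variables false. The instance is solvable in $m$ steps if the formula is satisfiable, and is unsolvable otherwise.

The objective is to construct one plant for each size $m$ whose value function separates solvable instances from unsolvable ones.

## 3. Constraint-Embedded Model

Represent true and false by $1$ and $-1$. Extend the circuit to real inputs $\alpha$ by reading NOT as negation and OR as maximum. Its output $F(\alpha)$ is the minimum over clauses of the largest literal value.

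We describe the circuit by points $q_0,\dots,q_{2m}\in\mathbb C$ subject to constraints of the form
$$q_j-q_k+e^{-t}d_{jk}\in E_{jk}.\tag{2}$$
Each pair $(k,k)$ carries the trivial constraint $E_{kk}=\{0\}$, $d_{kk}=0$. The nodes satisfy
$$\begin{gathered}q_g-q_0\in(1+i)[-1,1]\quad(1<g<m),\qquad q_m-q_0\in\{1+i\},\\ q_1-q_0+4(1+i)e^{-t}\in(1+i)[1,5].\end{gathered}\tag{3}$$
The last constraint is a deadline for raising the flag.

For an OR gate $g$, let $j,k$ be its inputs. For a NOT gate $g$, let $j$ be its input and let $k=g$. Impose
$$q_{m+g}-q_j\in i[-2,2],\qquad q_{m+g}-q_k\in[-2,2],\tag{4}$$
together with
$$\begin{aligned}q_{m+g}-q_g&\in[-2,0]\cup i[-2,0]&&\text{(OR)},\\ q_{m+g}-q_0&\in(1-i)[-1,1]&&\text{(NOT)}.\end{aligned}\tag{5}$$
Each ordered pair carries at most one constraint.

For inputs $\alpha$ with entries in $[-1,1]$, let $\alpha_g$ be the value of node $g$. Define $q(\alpha)$ by $q_g=(1+i)\alpha_g$ for nodes and $q_{m+g}=\alpha_j+i\alpha_k$ for gates, with all other points zero. Then $q(\alpha)$ satisfies (4) and (5), and $q(\alpha^0)$ satisfies every constraint at $t=0$.

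**Lemma 1.**

(a) If the instance is solvable in $\ell\ge1$ steps, some path $q(t)$ starting at $q(\alpha^0)$ satisfies (2) for all $t\ge0$, with each $q_j$ bounded by $2$ and $6\ell$-Lipschitz.

(b) If a continuous path starting at $q(\alpha^0)$ satisfies every constraint up to distance $\delta=1/(8m)$ on $[0,2]$, then the instance is solvable.

**Proof.** (a) Let $\alpha(t)$ traverse the cube edges of a solution at constant speed during $[0,1/2]$ and then stop. Along an edge between satisfying assignments, each clause has a true literal that does not involve the changing variable. Hence $F=1$ throughout. The deadline holds because $4e^{-t}\ge2$ for $t\le1/2$ and $\alpha_1=1$ afterwards. Node values are $4\ell$-Lipschitz, so $q(\alpha(t))$ has the stated properties.

(b) Translate the points so that $q_0=0$, and put $\alpha_g=\operatorname{Re}q_g$. By (3), $|\operatorname{Im}q_g-\alpha_g|\le2\delta$. By (4),
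$$|\operatorname{Re}q_{m+g}-\alpha_j|\le\delta,\qquad|\operatorname{Im}q_{m+g}-\alpha_k|\le3\delta.$$
The functions $\max(\operatorname{Re},\operatorname{Im})$ and $\operatorname{Re}+\operatorname{Im}$ vanish on the respective sets in (5). Therefore $\alpha_g$ is within $6\delta$ of $\max(\alpha_j,\alpha_k)$ at an OR gate, and within $6\delta$ of $-\alpha_j$ at a NOT gate. Both operations are 1-Lipschitz in the maximum norm. The variable nodes thus trace a path with $F(\alpha(t))\ge1-\delta-6m\delta>0$. Moreover, $\alpha_1(2)\ge1-4e^{-2}-\delta>0$.

When $F(\alpha)>0$, the assignments that agree in sign with the nonzero entries of $\alpha$ form a subcube of satisfying assignments. The subcube of any sufficiently close point is contained in this one. Its connected component among satisfying assignments is therefore constant along the path. That component contains $\alpha^0$ and an assignment with a true flag. ∎

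The next section enforces all of these constraints with one disc.

## 4. Plant Design

### 4.1 Oscillator Dynamics

Set
$$P_1=2m+1,\quad P_2=2m+3,\quad M=P_1+P_2,\quad S=20000m,$$
$$G=(48S+1)^2,\quad N=2P_1P_2G,\quad H=2SM,\quad D=(NH)^2.$$
Let $\mathcal F=\mathcal F_1\cup\mathcal F_2$, where
$$\mathcal F_r=\{(2r-1)N/2+lN/P_r:\ 0\le l<P_r\}.$$
This is a set of $M$ distinct positive integers below $3N$.

The plant $\Sigma_{m,\omega}$ has complex states $y$, $\zeta_\nu$ for $\nu\in\mathcal F$, and $w_{r\nu}$ for $r\in\{1,2\}$ and integers $|\nu|<D$. They obey
$$\begin{aligned}\dot\zeta_\nu&=(-1+i\omega\nu)\zeta_\nu+u,\\ \dot w_{r\nu}&=(-r+i\omega\nu)w_{r\nu},\\ \dot y&=-y+\sum_{\nu\in\mathcal F}(i\omega\nu\zeta_\nu+u)+\sum_{r,\nu}(1-r+i\omega\nu)\theta_{r\nu}w_{r\nu}.\end{aligned}\tag{6}$$
All $\theta_{r\nu}$ equal $1$, except in Theorem 4. The real dimension is $n=8D+2M-2=\Theta(m^{12})$, and $\omega\ge n$ is an integer.

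The entries of $A$ and $b$ are integers of modulus at most $\omega n$. Every eigenvalue has real part $-1$ or $-2$. The numerical estimates below use $N>10^{12}$, $H\ge\max(16S,M)$, and $\omega\ge n\ge(NH)^2$.

The quantity $\tilde y=y-\sum\zeta_\nu-\sum\theta_{r\nu}w_{r\nu}$ satisfies $\dot{\tilde y}=-\tilde y$. The *amplitudes* $a_\nu=e^{(1-i\omega\nu)t}\zeta_\nu$ satisfy
$$\dot a_\nu=e^{(1-i\omega\nu)t}u.\tag{7}$$
If $\tilde y(0)=0$, then
$$y(t)=e^{-t}(p+\psi)(t,\omega t),\tag{8}$$
where
$$p(t,\phi)=\sum_{\nu\in\mathcal F}a_\nu(t)e^{i\nu\phi},\qquad\psi(t,\phi)=\sum_{|\nu|<D}\big(w_{1\nu}(0)+e^{-t}w_{2\nu}(0)\big)e^{i\nu\phi}.$$

Call $\phi_s=2\pi s/N$, for $0\le s<N$, the *slots*. For the $l$th element $\nu$ of $\mathcal F_r$, we have $e^{i\nu\phi_s}=(-1)^se^{2\pi ils/P_r}$. Hence
$$p(t,\phi_s)=(-1)^s(\xi_j(t)-\eta_k(t)),\qquad j=s\bmod P_1,\quad k=s\bmod P_2,$$
where $\xi$ and $-\eta$ are the discrete Fourier transforms of the amplitudes in $\mathcal F_1$ and $\mathcal F_2$.

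The amplitudes *store* a configuration $q$ if $\xi=Sq$ and $\eta=(Sq,0,0)$. This determines them linearly in $q$, with $|a_\nu|\le S\max_j|q_j|$.

### 4.2 Encoding an Instance

Define the open convex cones
$$\mathcal K=\{\lambda v:\lambda>0,\ |v-c|<0.6\},\qquad\mathcal K_0=\{v:0<\operatorname{Re}v<\operatorname{Im}v\}.$$
By inspection, no two points of any $E_{jk}$ differ by an element of $\mathcal K_0$. The cone $\mathcal K_0$ contains the disc of radius $0.7$ about $c$, and $|c|+0.6<3$. It follows that
$$\beta\in\mathcal K,\quad\beta+v\notin\mathcal K_0\quad\Longrightarrow\quad|\beta|\le30|v|.\tag{9}$$

Consider the $G$ points of $\frac14(\mathbb Z+i\mathbb Z)$ whose real and imaginary parts lie in $[-6S,6S]$. By the Chinese remainder theorem, each triple $((-1)^s,j,k)$ occurs at exactly $G$ slots. Label these slots bijectively by the grid points $\gamma_s$, taking $\gamma_0=0$.

A slot is *active* if its pair $(j,k)$ carries a constraint and
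$$(-1)^s(SE_{jk}-\gamma_s)\cap\mathcal K=\emptyset.\tag{10}$$
For an active slot, put $\rho_s(t)=(-1)^s(Se^{-t}d_{jk}-\gamma_s)$. Then $|\rho_s|\le15S\le H$.

Let $\chi(\phi)=|D^{-1}\sum_{l=0}^{D-1}e^{il\phi}|^2$ be the normalized Fejér kernel. It equals $1$ at $\phi_0$ and vanishes at the other slots, because $N$ divides $D$. Also $0\le\chi(\phi)\le\min\{1,(\pi/(D\phi))^2\}$ for $0<|\phi|\le\pi$.

Define an initial state $\bar x_0$ as follows. Take $y(0)=0$, let the amplitudes store $q(\alpha^0)$, and choose the Fourier coefficients $w_{r\nu}(0)$ so that
$$\psi(t,\phi)=-2Hc+\sum_{s\text{ active}}\chi(\phi-\phi_s)\big(2Hc+\rho_s(t)\big).\tag{11}$$
At every active slot,
$$(p+\psi)(t,\phi_s)=(-1)^s(v_{jk}(t)-\gamma_s),\qquad v_{jk}:=\xi_j-\eta_k+Se^{-t}d_{jk}.\tag{12}$$
Slot $0$ is active, and (12) vanishes there at $t=0$. Thus $\tilde y(0)=0$, and (8) applies.

All slots except a nearest one are at distance at least $\pi/N$ from $\phi$, so $\sum_s\chi(\phi-\phi_s)\le2$. The time-independent part of $\psi$ is therefore bounded by $17H$, and the coefficient of $e^{-t}$ by $H$. Parseval's identity gives $\|\bar x_0\|\le19H$.

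An *encoding* of the instance is a state $x_0$ with $y=0$ whose other complex coordinates differ from those of $\bar x_0$ by at most $0.01$ in total modulus. Encodings lie in $\Omega_n$ and do not depend on $\omega$. A rational encoding is computable in polynomial time, because (10) tests segments against a fixed algebraic cone and the Fourier coefficients are explicit sums of roots of unity.

Under the same input, the positions from $x_0$ and $\bar x_0$ differ by at most $0.02e^{-t}$. Below, $a_\nu$, $p$, $\psi$, and $v_{jk}$ refer to the trajectory from $\bar x_0$.

### 4.3 Clearance and Collision

The first lemma shows that feasible configurations pass every test.

**Lemma 2.** Suppose that at time $t$ the amplitudes store a configuration $q$ that satisfies (2), with all $|q_j|\le2$. Then $(p+\psi)(t,\phi)$ is within $0.02$ of $\mathbb C\setminus\mathcal K$ for every $\phi$.

**Proof.** We have $|p|\le H$ and $|\partial_\phi p|\le3NH$. Note that $2Hc+v\in\mathcal K$ whenever $|v|\le H$.

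Let $\tau=1/(300NH)$. At most one slot is within $\tau$ of $\phi$ modulo $2\pi$. The other slots contribute at most $6NH(\pi/(D\tau))^2<0.01$ to (11).

If no active slot is that close, then $p+\psi$ is within $0.01$ of $p-2Hc$. This point lies in $-\mathcal K$, which is disjoint from $\mathcal K$.

If an active slot $s$ is that close, then $p+\psi$ is within $0.02$ of
$$(-1)^s(v_{jk}-\gamma_s)-\big(1-\chi(\phi-\phi_s)\big)(2Hc+\rho_s).$$
The subtracted term lies in $\mathcal K\cup\{0\}$. If the displayed point were in $\mathcal K$, then $(-1)^s(v_{jk}-\gamma_s)$ would be too. Since $v_{jk}\in SE_{jk}$, this contradicts (10). ∎

The second lemma shows that the active slots form a closed fence around each constraint set.

**Lemma 3.** Let $\operatorname{dist}(v,SE_{jk})=1200$ and $1\le\lambda\le8$. Then some active slot with pair $(j,k)$ satisfies
$$|(-1)^s(v-\gamma_s)-\lambda c|\le0.2.$$

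**Proof.** The real and imaginary parts of $v\mp\lambda c$ have modulus at most $5S+1218\le6S$. Choose grid points $\gamma_\pm$ within $0.2$ of $v\mp\lambda c$. The two slots with pair $(j,k)$, sign $\pm$, and label $\gamma_\pm$ satisfy the inequality.

Suppose that both are inactive. Then there are $v_\pm\in SE_{jk}$ with $\beta_\pm:=\pm(v_\pm-\gamma_\pm)\in\mathcal K$, and
$$\beta_++\beta_-+(\gamma_+-\gamma_-)=v_+-v_-\notin\mathcal K_0.$$
Both $\beta_\pm$ lie in the first quadrant, and $|v-\gamma_\pm|\le19$. By (9), $|\beta_+|\le|\beta_++\beta_-|\le30\cdot38=1140$. Hence $|v-v_+|\le1159<1200$, a contradiction. ∎

## 5. Control Design

This section constructs two safe inputs. The first is available from every state in $\Omega_n$. The second requires a solvable instance, but its cost is bounded independently of $\omega$.

**Lemma 4.** A linear feedback stabilizes $\Sigma_{m,\omega}$ and is safe from every state with $x_1=0$. In particular, $V^*$ is finite on $\Omega_n$.

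**Proof.** The coefficient of $u$ in $\dot x_1$ is $M\ne0$, so a linear feedback achieves $\dot x_1=-x_1$. If $x_1(0)=0$, then $h\ge3/4$ for all time.

The variables $x_1$, $w$, and $\tilde y$ obey autonomous stable equations. On the invariant subspace where they vanish, $y=\sum\zeta_\nu$ and $\operatorname{Re}\sum\zeta_\nu=0$. On that subspace, $\frac d{dt}\sum|\zeta_\nu|^2=-2\sum|\zeta_\nu|^2$. The closed loop is therefore Hurwitz, and (1) shows that its cost is finite. ∎

**Lemma 5.** Suppose that the instance is solvable in $\ell$ steps, where $1\le\ell\le\omega/n$. From every encoding $x_0$, some safe input satisfies $|u|\le6\ell H$ and $J(x_0,u)\le\ell^2n/2$.

**Proof.** Let $\bar a(t)$ store the path of Lemma 1(a). Each $\bar a_\nu$ is $6\ell S$-Lipschitz. With $T=2\pi/\omega$, apply on each interval $[lT,(l+1)T)$ the input
$$u(t)=\frac{2e^{-t}}T\operatorname{Re}\sum_{\nu\in\mathcal F}\big(\bar a_\nu((l+1)T)-\bar a_\nu(lT)\big)e^{i\omega\nu t}.$$
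Then $|u|\le6\ell He^{-t}$. The frequencies are distinct positive integers, so (7) and orthogonality give $a(lT)=\bar a(lT)$ for all $l$. Between these instants,
$$\sum_\nu|a_\nu-\bar a_\nu|\le7\ell HMT\le0.01.$$

Combining this with Lemma 2, (8), and the encoding error shows that $y(t)$ is within $0.05$ of $\mathbb C\setminus\mathcal K$. Thus $|y-c|\ge0.55$ and $h>0.05$ for all time.

Both $|y|$ and $\|(\zeta,w)\|$ are at most $20He^{-t}$. By (1), $J\le(600+18\ell^2)H^2\le\ell^2n/2$. ∎

## 6. Complexity Analysis

For an unsolvable instance, the input must carry the stored configuration across a fence between two consecutive tests. The following theorem shows that this takes energy proportional to $\omega$.

**Theorem 1.** Let $x_0$ encode a flip instance of size $m$, and let $\omega\ge n$ be an integer. For the plant $\Sigma_{m,\omega}$:

(i) If the instance is solvable in $\ell$ steps, where $1\le\ell\le\omega/n$, then $V^*(x_0)\le\ell^2n$.

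(ii) If the instance is unsolvable, every input that is safe on $[0,3]$ satisfies $\int_0^3u^2\,dt\ge\omega/n$.

**Proof.** Part (i) follows from Lemma 5. For (ii), suppose that an input is safe on $[0,3]$ and has smaller energy. Let $T=2\pi/\omega$. For $t\le2$ and $t\le t'\le t+T$, equation (7) and the Cauchy–Schwarz inequality give
$$|v_{jk}(t')-v_{jk}(t)|\le Me^3\sqrt{T\omega/n}+6ST\le0.05.\tag{13}$$

Initially $v_{jk}\in SE_{jk}$ for every constraint. Suppose that $\operatorname{dist}(v_{jk}(t),SE_{jk})=1200$ at some $t\le2$. Take the slot $s$ given by Lemma 3 with $\lambda=e^t$, and choose $t'\in[t,t+T]$ with $\omega t'\equiv\phi_s$ modulo $2\pi$. By (8), (12), (13), and the encoding error,
$$|y(t')-e^{t-t'}c|\le0.2+0.05+0.02.$$
Since $|e^{t-t'}c-c|\le3T\le0.01$, the position is inside the obstacle. This contradicts safety.

By continuity, each $v_{jk}$ therefore stays within $1200$ of $SE_{jk}$ on $[0,2]$. In particular, $|v_{kk}|\le1200$. Since
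$$\xi_j-\xi_k+Se^{-t}d_{jk}=v_{jk}-v_{kk},$$
the path $\xi/S$ satisfies every constraint up to distance $2400/S\le1/(8m)$. By Lemma 1(b), the instance is solvable, a contradiction. ∎

**Theorem 2.** Let $A$ be Hurwitz, $h(x_0)>0$, $J_0>0$, and $0<\epsilon<1$, with $A,b,x_0,J_0,\epsilon$ rational and written in binary.

(a) Distinguishing $V^*(x_0)<J_0$ from $V^*(x_0)>4^nJ_0$ is PSPACE-hard, even for the plants $\Sigma_{m,\omega}$ with $\omega=8^n$ and $x_0\in\Omega_n$. Hence approximating $V^*$ within a factor $2^n$ is PSPACE-hard.

(b) Distinguishing $V^*(x_0)<J_0$ from $V^*(x_0)>J_0+\epsilon$ is possible in polynomial space.

**Proof.** (a) The plant entries have $O(n)$ bits. Apply Theorem 1 to (H1) with $\ell=2^m$ and $J_0=4^mn+1$, and note that $4^nJ_0<8^n/n$.

(b) We discretize with a step $\Delta$. In this proof, $O(\cdot)$ hides factors that are independent of $\Delta$ and at most exponential in a polynomial of the input length. All requirements that $\Delta$ be small can thus be met with $\log(1/\Delta)$ polynomial.

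The solution $\Pi\succ0$ of $A^\top\Pi+\Pi A=-I$ has polynomial bit length. Consequently, $\|e^{At}\|=O(1)$ and, for small $\Delta$, $\|(I+\Delta A)^k\|=O(1)$, uniformly in $t$ and $k$. Using (1), we can also compute $\varrho>0$ with $1/\varrho=O(1)$ such that $J(x,0)\le\epsilon/4$ for $\|x\|\le3\varrho$.

*Certificates.* Put $\Lambda(x)=\|x\|^2+z(x)^2$. Given inputs $u^k\in\Delta\mathbb Z$, let $x^0=x_0$, and let $x^{k+1}$ be $x^k+\Delta(Ax^k+bu^k)$ rounded to $\Delta^2\mathbb Z^n$. A *certificate* is such a sequence, of length $\bar k$, with all $h(x^k)>0$ and
$$\bar k\Delta\le\frac{J_0}{\varrho^2}+1,\qquad\|x^{\bar k}\|\le2\varrho,\qquad\Delta\sum_{k\le\bar k}\Lambda(x^k)+\Delta\sum_{k<\bar k}(u^k)^2\le J_0+\frac\epsilon2.$$
Each $\Lambda(x^k)$ is rounded up to a multiple of $\Delta$, which changes the sum by $O(\Delta)$. A certificate can be guessed and checked one term at a time in polynomial space. Nondeterministic polynomial space equals PSPACE (Savitch, 1970), so its existence is decidable in PSPACE.

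*Two estimates.* First, let $\int u^2=O(1)$, $t_0=0$, $0<t_1\le\Delta$, and $t_{k+1}=t_k+\Delta$ for $k\ge1$. If $\Delta u^k=\int_{t_k}^{t_{k+1}}u\,dt+O(\Delta^2)$, then
$$x^k=x(t_k)+O(\Delta)\qquad\text{for }k\Delta=O(1).\tag{14}$$
Indeed, $\int\|\dot x\|\,dt=O(1)$ on this horizon, so the norms of the one-step defects sum to $O(\Delta)$.

Second, $h>0$ and $\Delta\Lambda=O(1)$ imply $1/h=O(\Delta^{-1/2})$. Under this last bound, changing $h$ by $O(\Delta)$ keeps it positive and changes $z^2$ by
$$O(\sqrt\Delta)(1+z^2).\tag{15}$$

*A cheap input yields a certificate.* Let $J(x_0,u)<J_0$. Averaging over $t_1\in(0,\Delta]$ gives a choice with
$$\Delta\sum_{k\ge1}\Lambda(x(t_k))\le\int_0^\infty\Lambda(x(t))\,dt.$$
Hence $\|x(t_{\bar k})\|\le\varrho$ for some permitted $\bar k$. Let $u^k$ be $\Delta^{-1}\int_{t_k}^{t_{k+1}}u\,dt$ rounded toward zero, so that $\Delta\sum(u^k)^2\le\int u^2$. By (14) and (15), all $h(x^k)$ are positive and the discrete cost is at most $J_0+O(\sqrt\Delta)$. For small $\Delta$, this is a certificate.

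*A certificate yields a cheap input.* Hold each $u^k$ for time $\Delta$, and then apply zero. Since $|u^k|=O(\Delta^{-1/2})$, we have $\|x^{k+1}-x^k\|=O(\sqrt\Delta)$. For $t=(k+\lambda)\Delta$ with $0\le\lambda\le1$, estimate (14) and the fact that $h$ is quadratic give
$$\begin{aligned}x(t)&=(1-\lambda)x^k+\lambda x^{k+1}+O(\Delta),\\ h(x(t))&=(1-\lambda)h(x^k)+\lambda h(x^{k+1})+O(\Delta).\end{aligned}$$
The second estimate shows that the input is safe. As a function of $h>0$, the quantity $z^2$ has second derivative bounded below. Together with (15) and convexity of $\|x\|^2$, this gives
$$\Lambda(x(t))\le\big(1+O(\sqrt\Delta)\big)\big((1-\lambda)\Lambda(x^k)+\lambda\Lambda(x^{k+1})\big)+O(\sqrt\Delta).$$
Finally, $\|x(\bar k\Delta)\|\le3\varrho$. Hence $J\le J_0+3\epsilon/4+O(\sqrt\Delta)\le J_0+\epsilon$. ∎

## 7. Limits of Actor-Critic Designs

The plant in Theorem 2(a) depends only on $m$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, therefore, no critics evaluated by polynomial-size circuits approximate its value function within a factor $2^n$ on $\Omega_n$. An actor might still perform well without evaluating $V^*$, and the next theorem addresses this possibility.

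**Definition 2.** A *digital controller* is a Boolean circuit, with memory initially zero, that is invoked at an integer sampling rate. It reads a measurement in $2^{-B}\mathbb Z^n$ that is within $2^{-B}$ of the state in each coordinate. It then updates its memory and outputs a fixed-point input, which is held until the next sample. Its *size* is the largest of $B$, the sampling rate, and the number of circuit nodes. It is *$\mu$-optimal* at $x_0$ if $J\le\mu V^*(x_0)$ for all such measurements.

**Theorem 3.** Fix an integer $\kappa\ge1$ and let $\omega=n^{\kappa+3}$, so that the plant entries are polynomially bounded. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the plants $\Sigma_{m,\omega}$ admit no family of polynomial-size digital controllers that are $n^\kappa$-optimal on $\Omega_n$.

**Proof.** Suppose that such a family exists. Given a CNF formula, form the instance (H2) and run the controller from a rational encoding.

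If the formula is satisfiable, Theorem 1(i) bounds the input energy by $n^\kappa m^2n<n^{\kappa+2}$. If it is unsatisfiable, the input is still safe, because $V^*$ is finite by Lemma 4. Its energy on $[0,3]$ is then at least $n^{\kappa+2}$, by Theorem 1(ii).

There are polynomially many samples in $[0,3]$. Since $\|A\|$ is polynomially bounded, Taylor series give each sampled state to accuracy $2^{-B-1}$ in polynomial time. Rounding then gives a permitted measurement. A polynomial-size circuit can thus simulate the loop, compute the energy exactly, and decide satisfiability. ∎

Now let $\theta$ in (6) be unknown, with $\|\theta\|\le\sqrt n$. In real coordinates, the plant has the form $\dot x=Y(x)\theta+f(x)+g(x)u$ studied by Satharasi et al. (2026), with $Y$ and $f$ linear and $g$ constant. It is Hurwitz for every $\theta$. Denote its value function by $V_\theta^*$. Without the obstacle and the BaS, the $n(n+1)/2$ quadratic monomials would represent every $V_\theta^*$ exactly.

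**Theorem 4.** Let $\mu\ge1$ and $\omega\ge\mu^2n^3$. Let $\sigma:\mathbb R^{n+1}\to\mathbb R^L$ be any function independent of $\theta$. Suppose that for every $\|\theta\|\le\sqrt n$ there is $W_\theta\in\mathbb R^L$ such that
$$\mu^{-1}V_\theta^*(x)\le W_\theta^\top\sigma(x,z(x))\le\mu V_\theta^*(x)\qquad\text{on }\Omega_n.$$
Then $L\ge2^{\Omega(n^{1/12})}$, with a constant independent of $\mu$.

**Proof.** For $\mathbf a,\mathbf b\in\{0,1\}^k$, define an instance with flag $f$, variables $X_j,X_j',Z_{j0},Z_{j1}$ for $1\le j\le k$, and variables $U_0,\dots,U_k$. Include clauses expressing $X_j=X_j'$. These prevent any single flip of either variable. Also include the clauses for
$$Z_{j\mathbf b_j},\quad\neg Z_{j0}\vee\neg Z_{j1},\quad\neg U_0,\quad U_j=U_{j-1}\oplus(X_j\wedge Z_{j1}),\quad U_k,$$
each with $\neg f$ added. Start with $X=X'=\mathbf a$ and all other variables false.

The instance has size $O(k)$, so it can be padded to size $m$ with $k=\Omega(m)$. It is solvable in $m$ steps if $\mathbf a\cdot\mathbf b$ is odd, and is unsolvable otherwise.

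Changing $\mathbf b$ changes only which of two initially false variables feeds certain gates. Hence $q(\alpha^0)$ depends only on $\mathbf a$, whereas the pattern (11) depends only on $\mathbf b$. Let $\theta^{\mathbf b}$ consist of the Fourier coefficients of that pattern. Let $x^{\mathbf a}$ have $y=0$, all $w_{r\nu}=1$, and amplitudes that store $q(\alpha^0)$. Then $\|\theta^{\mathbf b}\|\le\sqrt n$ and $x^{\mathbf a}\in\Omega_n$.

Under any input, $y$ and $\zeta$ evolve exactly as they did from $\bar x_0$. Only the cost of $w$ changes, and it is now at most $2D\le n/2$. By Lemma 5 and Theorem 1(ii), $V^*_{\theta^{\mathbf b}}(x^{\mathbf a})$ is at most $m^2n$ when $\mathbf a\cdot\mathbf b$ is odd, and at least $\mu^2n^2$ otherwise.

The matrix with entries $W_{\theta^{\mathbf b}}^\top\sigma(x^{\mathbf a},0)-\mu n^2/2$ therefore has signs $(-1)^{\mathbf a\cdot\mathbf b}$, and its rank is at most $L+1$. Every real matrix with these signs has rank at least $2^{k/2}$ (Forster, 2002). Since $m=\Theta(n^{1/12})$, the claim follows. ∎

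### 7.1 Discussion

Theorem 1(ii) does not involve the barrier, so changing the mechanism that enforces safety cannot avoid it. It also makes safety itself hard once the input is bounded. With $\omega=8^n$ and the constraint $|u|\le2^mn$, Lemma 5 and Theorem 1(ii) show that an encoding admits a safe input exactly when the instance is solvable. Deciding whether a bounded input can avoid one disc is thus PSPACE-hard.

The modes $w$ are stable but uncontrollable, and this feature is inessential to Theorem 1. The equations for $\zeta$, $w$, and $\tilde y$ give $\|e^{At}\|\le3\sqrt n\,e^{-t}$. By variation of constants, perturbing $(A,b)$ by a sufficiently small inverse polynomial in $n$ and $\omega$ moves the trajectories used in its proof by less than $0.01$, both uniformly and in $L^2$. Both parts tolerate this error. They therefore hold on an open set of plants, in which the controllable plants are dense.

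## 8. Conclusion

One barrier state for one fixed disc makes the value of a stable linear-quadratic problem PSPACE-complete to approximate. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the local near-optimality guarantee of Satharasi et al. (2026) cannot be extended to a polynomial-factor guarantee on $\Omega_n$ for all such plants by any digital implementation of polynomial size.

These are worst-case, asymptotic results with large constants. They do not apply in a fixed dimension or in arbitrarily small neighborhoods of the origin. The PSPACE bound uses exponentially fast oscillators, although Theorem 3 does not. It remains to improve the exponent $1/12$ and to identify classes of plants for which the barrier state can be handled efficiently.

## References

Ahmadi, A.A., Majumdar, A., and Tedrake, R. (2013). Complexity of ten decision problems in continuous time dynamical systems. *American Control Conference*. arXiv:1210.7420.

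Almubarak, H., Sadegh, N., and Theodorou, E.A. (2025). Barrier states theory for safety-critical multi-objective control. arXiv:2310.07022.

AL-Sunni, M.F., Almubarak, H., and Dolan, J.M. (2025). Safety embedded adaptive control using barrier states. *American Control Conference*. arXiv:2504.15423.

Bell, P.C., Delvenne, J.-C., Jungers, R.M., and Blondel, V.D. (2010). The continuous Skolem–Pisot problem. *Theoretical Computer Science*, 411. arXiv:0809.2189.

Blondel, V.D. and Portier, N. (2002). The presence of a zero in an integer linear recurrent sequence is NP-hard to decide. *Linear Algebra and its Applications*, 351–352.

Canny, J. and Reif, J. (1987). New lower bound techniques for robot motion planning problems. *FOCS*.

Dantam, M. and Pouly, A. (2021). On the decidability of reachability in continuous time linear time-invariant systems. *HSCC*. arXiv:2006.09132.

Fijalkow, N., Ouaknine, J., Pouly, A., Sousa-Pinto, J., and Worrell, J. (2019). On the decidability of reachability in linear time-invariant systems. *HSCC*. arXiv:1802.06575.

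Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

Gopalan, P., Kolaitis, P.G., Maneva, E., and Papadimitriou, C.H. (2009). The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing*, 38. arXiv:cs/0609072.

Graesdal, B.P., Amice, A., Parrilo, P.A., and Tedrake, R. (2026). Semidefinite relaxations for collision-free motion planning. arXiv:2606.14063.

Hopcroft, J., Joseph, D., and Whitesides, S. (1984). Movement problems for 2-dimensional linkages. *SIAM Journal on Computing*, 13.

Reif, J.H. (1979). Complexity of the mover's problem and generalizations. *FOCS*.

Satharasi, T., Ogri, T.E., Qureshi, M., Volle, K., and Kamalapurkar, R. (2026). Safe adaptive feedback control via barrier states. arXiv:2601.00476.

Savitch, W.J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4.
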